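# CUTOFF FOR HIT-AND-RUN ON THE HIGH DIMENSIONAL HYPERCUBE FROM STARTING POINTS THAT DO NOT CROWD THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

We determine, to within $o(n^2)$, the number of iterations that the Random Directions Algorithm (hit-and-run) needs to come within a fixed total variation distance of the uniform distribution on the $n$-dimensional cube. The starting point may be any point whose coordinates do not crowd the ends of the unit interval. From all but a vanishing fraction of starting points, the distance after $(2/\pi^3)n^2(\log n+c)$ iterations tends to $2\Phi(e^{-c/2}/2)-1$, where $\Phi$ is the standard normal distribution function. From the center, asymptotically one quarter as many iterations are needed.

Key Words: Monte Carlo, hit-and-run, uniform distribution, mixing time, cutoff.

## 1. INTRODUCTION

The Random Directions Algorithm draws a random line through the current point of a region and moves to a uniform point of the resulting chord. How many iterations does it need? Smith [13] proved that it converges, and tested it on the 10-dimensional cube. His bound called for millions of iterations, while his experiment suggested that far fewer suffice. We answer the question for his test region in the limit of large dimension.

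Let $S=(0,1)^n$ and let $\lambda$ be the uniform distribution on $S$. For the points $X_0=x,X_1,\dots$ generated by the algorithm, put
$$\operatorname{dist}_x(k)=\sup_A|P(X_k\in A)-\lambda(A)|.$$
We show that for fixed $c$, and for $x$ outside a set of volume $o(1)$,
$$\operatorname{dist}_x\Big(\Big\lfloor \tfrac{2}{\pi^3}n^2(\log n+c)\Big\rfloor\Big)\longrightarrow 2\Phi\big(\tfrac12e^{-c/2}\big)-1 .$$
The distance thus falls from near 1 to near 0 in a window that is short compared with the wait before it. This behavior is called *cutoff*.

Theorem 2 gives the whole convergence curve for every start satisfying two conditions, with $\alpha$ fixed. For each $r$, at most $(1+nr)\log^\alpha n$ coordinates lie within $r$ of $\{0,1\}$, and no coordinate is closer than $n^{-\alpha}$. Some restriction is necessary, since exponentially many iterations are needed from points sufficiently close to a vertex.

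The difficulty is that the length of each step is set by the few coordinates nearest the boundary, and every other coordinate must use that length. We show that the coordinates nevertheless behave like independent reflected Brownian motions run on a common clock. The speed of the clock is inversely proportional to the square of the density of coordinates at the boundary.

## 2. BACKGROUND

Earlier approaches fall into three groups: minorization, isoperimetry, and the sharp analysis of special chains.

Minorization is the method of Smith's Theorem 3. It applies to every bounded open region and every starting point, and its bound on the number of iterations is at least exponential in $n$.

Isoperimetric methods give polynomial bounds for convex regions. Lovász [9] treated warm starts, and Lovász and Vempala [10] treated interior starting points. Chen and Eldan [3] obtained nearly quadratic dependence on $n$ for isotropic bodies from a warm start; see also Zhang [15]. Kook and Vempala [8] proved a spectral gap bound which for the cube is of order $n^{-2}$. From a single point this yields order $n^3$ iterations, up to logarithms. These methods do not identify leading constants or establish cutoff.

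Sharp results are known for product chains (Barrera, Lachaud and Ycart [1]). A limit curve of the form above appears for the walk on the discrete cube (Diaconis, Graham and Morrison [4]). Cutoff is also known for the adjacent walk on the simplex (Caputo, Labbé and Lacoin [2]) and for Kac's walk on the sphere (Jain and Mizgerd [7]). These two walks change only one or two coordinates at a time. Closest to our setting, Neal, Roberts and Yuen [11] found a reflected diffusion limit, on the time scale $n^2$, for one coordinate of a stationary Metropolis chain on the cube. We need the joint law of all the coordinates, away from stationarity. We know of no earlier cutoff theorem for the Random Directions Algorithm on a polytope.

Three ideas below are borrowed. The duality with vector fields in Lemma 4, and the passage to a gradient weighted by distance to the boundary, follow [8]. Obtaining local equilibrium from small entropy production is the method of Guo, Papanicolaou and Varadhan [6]. Lemma 6 is modeled on the HWI inequality of Otto and Villani [12].

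Besides standard martingale inequalities, we use two published results.

* (Gross [5]) If $Y$ is normal with covariance $uI$ and $h$ is Lipschitz, then $E[h^2\log h^2(Y)]-Eh^2(Y)\log Eh^2(Y)\le 2uE|\nabla h(Y)|^2$.
* (Stein [14], Chapter III) For $2\le p<\infty$, a symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ on the sector $|\arg z|<\pi/p$.

## 3. THE RANDOM DIRECTIONS ALGORITHM AND ITS ASYMPTOTIC PROPERTIES

We leave the direction unnormalized, which does not affect the points generated, and we attach a *clock* $\tau_k$ to the algorithm.

**Random Directions Algorithm**

1) Set $X_0=x$, $\tau_0=0$ and $k=0$.

2) Draw a standard normal $g\in R^n$. Find the interval $I=(-T_-,T_+)=\{t:X_k+tg\in S\}$, and draw $t_k$ uniformly from $I$.

3) Set $X_{k+1}=X_k+t_kg$ and $\tau_{k+1}=\tau_k+t_k^2$. Increase $k$ by one and return to 2.

Write $L_k=\max(T_-,T_+)$. Given $I$, we have $|t_k|\ge L_k/4$ with probability at least $1/2$. Let $d(a)=\min(a,1-a)$, and fix $\alpha\ge1$. The starting point is subject throughout to the following.

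**Assumption:**

(a) $\#\{i:d(x_i)\le r\}\le(1+nr)\log^\alpha n$ for all $r>0$.

(b) $d(x_i)\ge n^{-\alpha}$ for all $i$.

We always take $n$ large and $k\le n^3$, except in the statement of Theorem 2. The letter $C$ denotes a constant, and $\Lambda$ denotes a power of $\log n$ whose exponent depends only on $\alpha$. Both may change from line to line. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform in $x$. Unmarked norms are those of $L^2(\lambda)$.

Let "fold" denote the map of $R$ onto $[0,1]$ by repeated reflection, applied to each coordinate. Reflected Brownian motion on $S$ has the symmetric semigroup
$$K_vF(y)=E\,F(\operatorname{fold}(y+\sqrt v\,\xi)),\qquad \xi\text{ standard normal}.$$
Its density is the product of the one-dimensional densities
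$$p_v(a,b)=1+2\sum_{j\ge1}e^{-\pi^2j^2v/2}\cos\pi ja\,\cos\pi jb .$$
If $|F|\le1$, the partial derivatives of $K_vF$ of order $j\le3$ are bounded by $Cv^{-j/2}$.

As a function of one coordinate, $K_vF$ has zero derivative at 0 and 1. Any smooth $\psi$ with this property satisfies
$$|\psi(a)-\psi(b)|\le\varepsilon^2\sup|\psi''| \tag{1}$$
when $a$ and $b$ are within $\varepsilon$ of the same end of $[0,1]$. The supremum is over points within $\varepsilon$ of that end.

The *boundary density* of a point $y\in S$ at scale $v$ is
$$\rho_y(v)=\frac1n\sum_i\vartheta_v(y_i),\qquad \vartheta_v(a)=\frac{p_v(a,0)+p_v(a,1)}2=\sum_{j\in Z}\frac{e^{-(a-j)^2/2v}}{\sqrt{2\pi v}} .$$
Write $\rho=\rho_x$ and $\kappa=\sqrt{2/\pi}$. Define $\Theta$ and the deterministic clock $\bar\tau_k$ by
$$\Theta(\tau)=\frac2\pi\int_0^\tau\rho(v)^2\,dv,\qquad \Theta(\bar\tau_k)=\frac{k}{n^2}. \tag{2}$$

We have $|\partial_v\vartheta_v|\le Cv^{-3/2}$, and $\sqrt v\,\vartheta_v(a)\le Ce^{-d(a)^2/2v}$ for $v\le1$. By the Assumption, $\rho(v)\le\Lambda$ for $v\ge n^{-2}$, and $\rho(v)\le\Lambda(n\sqrt v)^{-1}\exp(-n^{-2\alpha}/4v)$ for smaller $v$. Hence $\Theta(\tau)\le\Lambda(\tau+n^{-2})$. For $v\ge1$ we have $0.9\le\rho(v)\le1.1$, and so $1/2\le\Theta'(v)\le1$.

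**Lemma 1:** The algorithm can be constructed together with points $\tilde X_{k+1}$ so that, given $t_k$ and the history $\mathcal F_k$ up to $X_k$, the law of $\tilde X_{k+1}$ is $K_{t_k^2}(X_k,\cdot)$. Moreover, on an event $\mathcal G$ of overwhelming probability the following hold.

(i) For all $k$, $L_k\le1$, and $X_{k+1}$ and $\tilde X_{k+1}$ differ in at most $\log^2n$ coordinates. In each of these, both lie within $2L_k\log n$ of the same end of $[0,1]$.

(ii) For all $a<b$ and all powers $v$ of 2 in $[n^{-3},n^4]$,
$$\sum_{a\le k<b}\min(L_k^2,v)\le64(\tau_b-\tau_a)+4v\log^2n .$$

**Proof:** Let $y=X_k$, and draw an independent copy $g'$ of $g$. Almost surely each end of $I$ is determined by one coordinate, which we call blocking. Given $I$ and the blocking coordinates, the other $g_i$ are independent standard normals conditioned to lie in
$$G_i=\{z:\ y_i+tz\in(0,1)\text{ for all }t\in I\}.$$
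Put $\xi_i=g_i'$ if $i$ is blocking or $g_i'\notin G_i$, and put $\xi_i=g_i$ otherwise. Then $\xi$ is standard normal given $I$ and $t_k$. Set $\tilde X_{k+1}=\operatorname{fold}(y+t_k\xi)$.

If $g_i'\notin G_i$, then the forward or the backward exit time of $y_i+tg_i'$ from $(0,1)$ is smaller than all $n$ corresponding exit times for $g$. Given the unordered pairs $\{g_i,g_i'\}$, the probability that the $j$ smallest of the $2n$ forward times all belong to $g'$ is at most $2^{-j}$. The same holds for backward times. Hence w.o.p. at most $\log^2n$ coordinates have $\xi_i\neq g_i$.

Each such coordinate has $d(y_i)\le L_k\max(|g_i|,|g_i'|)$. W.o.p. all $|g_i|$ and $|g_i'|$ are at most $\log n$, and some $|g_i|\ge1$. This gives (i).

For (ii), put $z=\min(L_k^2/v,1)$. Then $E[e^{-16t_k^2/v}\mid\mathcal F_k,I]\le(1+e^{-z})/2\le e^{-z/4}$. Hence
$$E\exp\sum_{a\le k<b}\Big(\tfrac14\min(L_k^2/v,1)-16t_k^2/v\Big)\le1 .$$
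Markov's inequality and a union bound finish the proof. ∎

Lemma 1 says that an iteration is a Brownian step with a few coordinates altered near the boundary. By (1), such alterations have only a second order effect on solutions of the heat equation.

**Lemma 2:** Let $0<s\le2n^3$, and let $F\ge0$ be bounded and not almost everywhere zero. There is a nonnegative supermartingale $M_k$ with $M_0=1$ such that on $\mathcal G$
$$K_{s-\tau_k}F(X_k)\le e^{R}M_k\,K_sF(x)$$
in each of the following cases.

(i) $R=\Lambda$, if $F$ is a product of functions of single coordinates with values in $[1/2,2]$, and $s-\tau_k\ge n^{-2}/2$.

(ii) $R=\Lambda/u^2$, if $0<u\le1$, $s-\tau_k\ge u$ and $\tau_k\le\log n$.

**Proof:** Write $\Psi_v=K_vF$ and $v_j=s-\tau_{j+1}$. Let
$$M_k=\prod_{j<k}\frac{\Psi_{v_j}(\tilde X_{j+1})}{\Psi_{s-\tau_j}(X_j)}\quad\text{if }\tau_k<s,$$
and $M_k=0$ otherwise. This is a supermartingale by Lemma 1 and the semigroup property. It remains to bound
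$$\sum_{j<k}\big|\log\Psi_{v_j}(X_{j+1})-\log\Psi_{v_j}(\tilde X_{j+1})\big|.$$

In case (i), $\log\Psi_v$ is a sum of bounded functions of single coordinates, with second derivatives at most $C/v$ in absolute value. By (1), the $j$th term is at most $\Lambda\min(1,L_j^2/v_j)$. For a power $v$ of 2, the indices with $v_j\in[v,2v)$ are consecutive, and after the first of them the clock advances by at most $v$. By Lemma 1(ii) they contribute at most $\Lambda$. There are $O(\log n)$ relevant values of $v$.

In case (ii), regard $\Psi_v$ as a function $\psi(a)$ of one coordinate. It is a positive mixture of sums $\sum_{z\in b+2Z}e^{-(a-z)^2/2v}$. In each sum the weighted mean of $(a-z)^2$ is at most $C(1+v)$. Therefore, for $v\ge u$,
$$|(\log\psi)''|=\big|v^{-2}\operatorname{Var}z-v^{-1}\big|\le C/u^2 .$$
Changing one coordinate at a time bounds the total by $\Lambda u^{-2}\sum_{j<k}L_j^2$. Lemma 1(ii) with $v=1$ gives $\sum_{j<k}L_j^2\le C\log^2n$. ∎

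**Lemma 3:** W.o.p., for all $k$ and all $v\in[n^{-2},1]$,

(i) $|\rho_{X_k}(v)-\rho(\tau_k+v)|\le\Lambda(n\sqrt v)^{-1/2}$;

(ii) $\rho(\tau_k+v)\le\Lambda(n\sqrt v)^{-1/2}$ if $v\le L_k^2$.

In particular, at most $\Lambda$ coordinates of $X_k$ lie within $2/n$ of $\{0,1\}$, and $L_k\le\Lambda/n$ whenever $\tau_k\ge1$.

**Proof:** Since $|\partial_v\vartheta_v|\le Cn^3$ in this range, we may round all times to multiples of $n^{-10}$. Apply Lemma 2(i) to
$$F(y)=\prod_i\big(1+\theta\sqrt v\,\vartheta_{v/2}(y_i)\big),\qquad\theta=\pm c_0(n\sqrt v)^{-1/2},$$
where $c_0$ is a small absolute constant. The operator $K_w$ replaces $\vartheta_{v/2}$ by $\vartheta_{v/2+w}$. By the maximal inequality, w.o.p. $\sup_kM_k\le e^{\log^2n}$ for all grid values of $s$ and $v$ and both signs of $\theta$.

Choose $s=\tau_k+v/2$, up to rounding. Put $N=n\sqrt v\,\rho_{X_k}(v)$ and $\mu=n\sqrt v\,\rho(\tau_k+v)$. Taking logarithms gives
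$$\theta N-C\theta^2N\le\theta\mu+\Lambda .$$
The positive sign yields $N\le\Lambda n\sqrt v$. The two signs together then yield $|N-\mu|\le\Lambda(n\sqrt v)^{1/2}$, which is (i).

Given $X_k=y$, independence of the $g_i$ and the lower bound for the normal tail give
$$P(L_k\ge\sqrt v)\le2\exp\Big(-\sum_i\Phi(-d(y_i)/\sqrt v)\Big)\le C\exp\Big(-\frac{n\sqrt v\,\rho_y(v)}{C\log n}\Big).$$
So w.o.p. $v\le L_k^2$ implies $n\sqrt v\,\rho_{X_k}(v)\le\Lambda$. With (i), this gives (ii).

For the last assertions, take $v=n^{-2}$ in (i), and $v=L_k^2$ in (ii) if $L_k\ge1/n$. ∎

Lemma 3 locates the coordinates only to a precision somewhat coarser than $1/n$. The chord depends on finer detail, for which we turn to entropy.

Let $P_g$ be the orthogonal projection that averages a function over chords parallel to $g$. The transition operator is $P=E\,P_g$. Put
$$\mathcal E(h)=E\|h-P_gh\|^2,\qquad H(f)=\int f\log f .$$
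Convexity of $H$, and the fact that relative entropy dominates squared Hellinger distance, give for any bounded density $f$
$$H(f)-H(Pf)\ge E\int f\log\frac f{P_gf}\ge E\big\|\sqrt f-\sqrt{P_gf}\big\|^2\ge\mathcal E(\sqrt f). \tag{3}$$

**Lemma 4:** Let $f=h^2$, with $h\ge0$, be a bounded probability density on $S$, and let $M\ge1$. Let $\beta$ be the probability under $f$ that at least $M$ coordinates lie within $2/n$ of $\{0,1\}$. There is a Lipschitz function $\hat h$ with $0\le\hat h\le\sup h$ and
$$\|h-\hat h\|^2+n^{-2}\|\nabla\hat h\|^2\le CM^2(\mathcal E(h)+\beta). \tag{4}$$
Consequently, for $u\ge n^{-2}$,
$$\|f-K_uf\|_1\le CMn\sqrt{u(\mathcal E(h)+\beta)}. \tag{5}$$

**Proof:** Let $V$ be a Lipschitz vector field with compact support in $S$. The function $g^{T}(DV)g$ integrates to zero over almost every chord parallel to $g$, and its mean over $g$ is $\operatorname{div}V$. For a matrix $Q$,
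$$E(g^TQg)^2=(\operatorname{tr}Q)^2+\operatorname{tr}(Q^2)+|Q|^2,$$
where $|Q|$ is the Hilbert–Schmidt norm. Also $\int(\operatorname{div}V)^2=\int\operatorname{tr}((DV)^2)\le\|DV\|^2$. Hence
$$|\langle h,\operatorname{div}V\rangle|=\big|E\langle h-P_gh,\,g^T(DV)g\rangle\big|\le\sqrt{3\mathcal E(h)}\,\|DV\|. \tag{6}$$
This holds for every $h\in L^2$.

Let $h_0$ be the projection of $h$ onto the orthogonal complement of $\Delta C_c^\infty(S)$. It is harmonic. Taking $V=\nabla\varphi$ in (6) and using $\|D^2\varphi\|=\|\Delta\varphi\|$ gives $\|h-h_0\|^2\le3\mathcal E(h)$. Therefore $\mathcal E(h_0)\le8\mathcal E(h)$.

Put $\delta(y)=\min_id(y_i)$ and $\zeta=(\delta-\epsilon)_+$, and take $V=\zeta^2\nabla h_0$. The components of $\nabla h_0$ are harmonic, so integration by parts gives
$$\|DV\|^2=\int|\nabla(\zeta^2)|^2|\nabla h_0|^2\le4\int\zeta^2|\nabla h_0|^2 .$$
Applying (6) to $h_0$ and letting $\epsilon\to0$, we obtain $\int\delta^2|\nabla h_0|^2\le C\mathcal E(h)$.

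Next we discard crowded points. Let
$$N(y)=\sum_i\min\{1,(2-nd(y_i))_+\}^2,\qquad \chi=\min\{1,(2-N/M)_+\}.$$
Since $|\nabla N|^2\le4n^2N$, and $\delta\le2/n$ wherever $N>0$, we have $\delta^2|\nabla\chi|^2\le C\,1_{\{N\ge M\}}$. So $h_1=\chi h_0$ satisfies
$$\|h-h_1\|^2+\int\delta^2|\nabla h_1|^2\le C(\mathcal E(h)+\beta).$$
It vanishes where $2M$ or more coordinates have $d(y_i)<1/n$.

For $0\le s\le s_0=1/(2Mn)$, let $R_s$ move each coordinate with $d(y_i)<1/n$ inward by $s(1-nd(y_i))$. This map is injective and 1-Lipschitz, and it preserves the set of such coordinates. Where there are fewer than $2M$ of them, its Jacobian is at least $1/4$ and $|\partial_sR_s|^2\le2M$.

Put $\hat h=h_1\circ R_{s_0}$. Since $\delta\circ R_{s_0}\ge s_0$, this function is Lipschitz and
$$\|\nabla\hat h\|^2\le4s_0^{-2}\int\delta^2|\nabla h_1|^2 .$$
If $\delta(y)\ge1/n$, then $\hat h(y)=h_1(y)$. Otherwise $\delta(R_sy)=s+(1-ns)\delta(y)$, and Cauchy–Schwarz gives
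$$|\hat h(y)-h_1(y)|^2\le CM\,\delta(y)^{-1/2}\int_0^{s_0}\big(\delta^{3/2}|\nabla h_1|^2\big)(R_sy)\,ds .$$
Integrate in $y$ and substitute $z=R_sy$. We have $\delta(y)\ge\delta(z)-s>0$, and $\int_0^{\delta}(\delta-s)^{-1/2}ds=2\sqrt\delta$. Hence $\|\hat h-h_1\|^2\le CM\int\delta^2|\nabla h_1|^2$. This proves (4), and truncating $\hat h$ to $[0,\sup h]$ preserves it.

For (5) we may suppose that the right side of (4) is at most 1. If $Y$ is stationary reflected Brownian motion, then $E(\hat h(Y_u)-\hat h(Y_0))^2\le u\|\nabla\hat h\|^2$. Hence $\|\hat h^2-K_u\hat h^2\|_1\le2\sqrt u\,\|\hat h\|\,\|\nabla\hat h\|$. Combine this with $\|f-\hat h^2\|_1\le3\|h-\hat h\|$. ∎

To use (3) we need an initial bound on the entropy. The first step has density $2/(s_n|y-x|^{n-1}\ell)$, where $s_n\ge n^{-n}$ is the area of the unit sphere and $\ell\ge n^{-\alpha}$ is the length of the chord through $x$ and $y$ [13]. The event $A_0=\{|X_1-x|\ge e^{-\log^2n}\}$ holds w.o.p. Let $f_k$ be the density of $X_k$ given $A_0$. Since $P$ is a contraction of $L^\infty$,
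$$f_k\le e^B\quad(k\ge1),\qquad B=2n\log^2n. \tag{7}$$

Lemma 4 says that a distribution which is losing little entropy hardly changes when independent noise is added to its coordinates. After such noise, the law of the step is easy to compute. From now on,
$$\omega=n^{-1/1000},\qquad u_0=n^{-7/4}.$$

**Lemma 5:** Let $t$ be the value drawn in one iteration from a random point $Y$ with law $K_{u_0}(y,\cdot)$, and let $r\ge\omega/2$.

(i) If $|\rho_y(u_0)-r|\le n^{-0.06}$, then $E\min\{(\kappa rnt)^2,\omega^{-6}\}=1+o(\omega)$.

(ii) If $\rho_y(u_0)\le r$, then $P(|t|\ge1/(16nr))\ge0.4$.

**Proof:** Let $0\le a,b\le n^{1/32}$. Let $q_i$ be the probability that $Y_i+sg_i\notin(0,1)$ for some $s\in[-b/n,a/n]$. Within $n^{-31/32}\log n$ of an end of $[0,1]$, the density of $Y_i$ equals its value at that end times $1+O(n^{-1/16})$, up to a negligible error. To see this, compare term by term the Gaussian images centered within $\sqrt{u_0}\log n$ of the end; the other images are negligible.

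Since $E\max(g_i,0)=\kappa/2$, we get, up to a negligible error,
$$q_i=\kappa(a+b)n^{-1}\vartheta_{u_0}(y_i)\big(1+O(n^{-1/16})\big).$$
In particular $q_i=O(n^{-1/16})$. By independence,
$$P(nT_+>a,\ nT_->b)=e^{-\kappa\rho_y(u_0)(a+b)}+O(n^{-1/16}). \tag{8}$$
Taking $a=1/(4r)$ and $b=0$ gives (ii), since $e^{-\kappa/4}>0.8$.

In case (i), (8) and monotonicity show that the joint survival function of $\kappa rn(T_+,T_-)$ is everywhere within $O(n^{-1/20})$ of that of two independent unit exponentials $(E_+,E_-)$. Write $t=UT_+-(1-U)T_-$ with $U$ uniform, and put $Z=UE_+-(1-U)E_-$.

Cut the quadrant into $\lceil n^{1/40}\rceil$ vertical strips of equal exponential mass. Any half-plane lies between two unions of rectangles, one per strip, whose exponential masses differ by at most $n^{-1/40}$. So the distribution functions of $\kappa rnt$ and $Z$ differ by $O(n^{-1/40})$. Finally, $Z$ has exponential tails, $EZ^2=\frac23+\frac23-\frac13=1$, and $\omega^{-6}n^{-1/40}=o(\omega)$. ∎

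**Theorem 1:** Under Assumption (a), (b), w.o.p. $|\tau_k-\bar\tau_k|\le\Lambda\omega$ for all $k$ with $2\le\bar\tau_k\le\frac12\log n$.

**Proof:** It suffices to show that w.o.p.
$$|\Theta(\tau_k)-k/n^2|\le\Lambda\omega\quad\text{whenever }\tau_k\le\log n\text{ and }k\le n^2\Theta(\log n). \tag{9}$$
Indeed, the clock increments are at most 1, so (9) prevents $\tau_k$ from passing $\log n$ while $\bar\tau_k\le\frac12\log n$. The theorem then follows from $\Theta'\ge1/2$ on $[1,\infty)$.

Divide the iterations into blocks of length $m=\lceil n^{3/2}\rceil$. A block starting at iteration $a$ is

* *early* if $\tau_a<\omega$;
* *sparse* if $\tau_a\ge\omega$ and $\rho(\tau_a)<\omega$;
* *regular* otherwise.

*Smoothing within a block.* Let $a\ge m$. Let $A\in\mathcal F_a$ satisfy $A\subseteq A_0$ and $P(A)\ge n^{-b}$ for a fixed $b$. Given $A$, the points $X_j$, $j\ge a$, form the same Markov chain. Their densities $f_j^A$ have entropy at most $2B$, by (7). So (3) gives $\sum_j\mathcal E\big(\sqrt{f_j^A}\big)\le2B$. By Lemma 3, we may apply (5) with $M=\Lambda$ and negligible $\beta$. This gives
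$$\frac1m\sum_{a\le j<a+m}\|f_j^A-K_{u_0}f_j^A\|_1\le\Lambda n\sqrt{u_0n/m}\le\Lambda n^{-1/8}. \tag{10}$$

*Regular blocks.* By Lemma 3(ii), w.o.p. each interval $[\tau_j,\tau_{j+1}]$ meets the set $\{\rho\ge\omega/2\}$ in length at most $\Lambda\omega^{-4}n^{-2}$. Hence
$$\text{each block covers at most }n^{-0.49}\text{ of the clock times at which }\rho\ge\omega/2. \tag{11}$$
For a regular block, the bound $|\rho'|\le C\omega^{-3/2}$ gives $\rho\ge\omega/2$ on $[\tau_a,\tau_a+\omega^3]$. So the block ends by time $\tau_a+n^{-0.49}$, and all its steps have $t_j^2\le\Lambda\omega^{-4}n^{-2}$.

Let $r$ be $\rho(\tau_a)$ rounded to a multiple of $1/n$. By Lemma 3(i), w.o.p. $|\rho_{X_j}(u_0)-r|\le n^{-0.06}$ throughout the block. Put
$$W=\frac1m\sum_{a\le j<a+m}\min\{(\kappa rnt_j)^2,\omega^{-6}\}.$$
W.o.p. the truncation has no effect, and
$$\Theta(\tau_{a+m})-\Theta(\tau_a)=\big(1+O(n^{-0.4})\big)\,mW/n^2 .$$

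Let $A$ be the part of $A_0$ on which the block is regular, $r$ has a specified value, and $E[W\mid\mathcal F_a]>1+\omega$. If $P(A)\ge n^{-b}$, then (10) and Lemma 5(i) give $E[W\mid A]=1+o(\omega)$, a contradiction. So $P(A)$ is negligible. The same argument applies to $E[W\mid\mathcal F_a]<1-\omega$.

There are polynomially many choices of $a$ and $r$. Thus w.o.p. $|E[W\mid\mathcal F_a]-1|\le\omega$ for all regular blocks. At most $\Lambda\sqrt n$ blocks are involved in (9), and $0\le W\le\omega^{-6}$. By Azuma's inequality, w.o.p. every partial sum over regular blocks of $\Theta(\tau_{a+m})-\Theta(\tau_a)-m/n^2$ has absolute value at most $\Lambda\omega$.

*The other blocks add little to $\Theta$.* Suppose $\tau\ge2\omega$ and $\rho(\tau)\ge2\omega$. Then $\rho\ge\omega$ on $[\tau-\omega^3,\tau]$. By (11), a block covering $\tau$ starts in this interval, and so it is regular. The remaining times in $[0,\log n]$ contribute at most $\Theta(2\omega)+4\omega^2\log n\le\Lambda\omega$ to $\Theta$.

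*The other blocks are few.* For a sparse block put $r=3\omega$. For an early block let $r$ be a fixed power of $\log n$ which w.o.p. bounds every $\rho_{X_j}(u_0)$. Call a step *long* if $|t_j|\ge1/(16nr)$. Say that the block *advances* if the clock gains at least $m/(10(16nr)^2)$ during it.

In a block that does not advance, fewer than one tenth of the steps are long. The clock also gains less than $\omega^3$, so by Lemma 3(i) w.o.p. $\rho_{X_j}(u_0)\le r$ throughout the block.

For $a\ge m$, let $A$ be the part of $A_0$ on which the block has a given one of the two types and its conditional probability of advancing is below $1/10$. Given $A$, the expected fraction of long steps is at most $0.2$. If $P(A)\ge n^{-b}$, then (10) and Lemma 5(ii) make it at least $0.9\times0.4-o(1)$. So $P(A)$ is negligible.

By Azuma's inequality, w.o.p. at least $j/20$ of the first $j$ blocks of each type advance, for all $j\ge\log^3n$. At most $1+\Lambda\omega n^2/m$ early blocks can advance. At most $1+C\omega^2n^2\log n/m$ sparse blocks that start by time $\log n$ can advance. So blocks of these two types contain at most $\Lambda\omega n^2$ of the iterations in (9).

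A final incomplete regular block contributes at most $\Lambda n^{-0.49}$ to either term of (9). This proves (9). ∎

Theorem 1 says that one unit of Brownian time costs $(2/\pi)\rho^2n^2$ iterations. The algorithm runs quickly while the boundary is sparsely occupied, and settles to a constant speed as $\rho$ approaches 1.

## 4. THE CONVERGENCE RATE IN TOTAL VARIATION

The distance of reflected Brownian motion from uniformity is governed by
$$\sigma(\tau)^2=2e^{-\pi^2\tau}\sum_i\cos^2\pi x_i+2e^{-4\pi^2\tau}\sum_i\cos^22\pi x_i. \tag{12}$$
Fix $C_0>1$ and an iteration $k_*$ for which $\tau_*=\bar\tau_{k_*}$ satisfies $1/C_0\le\sigma(\tau_*)\le C_0$. Since $\cos^2\pi a+\cos^22\pi a$ is bounded away from zero,
$$\frac{\log n}{4\pi^2}-C\le\tau_*\le\frac{\log n}{\pi^2}+C .$$
Put $D=2\log\log n$, and let $k_0$ be the first $k$ with $\bar\tau_k\ge\tau_*-D$. Write $H_k=H(f_k)$ and $e_k=H_k-H_{k+1}\ge0$.

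**Lemma 6:** $H_{k_0}\le\Lambda$. Hence $H_k\le\Lambda$ for $k\ge k_0$, and $\sum_{k\ge k_0}e_k\le\Lambda$.

**Proof:** Consider $k$ with $\tau_*-D-1\le\bar\tau_k<\tau_*-D$, and let $1/n\le u\le1$. By Theorem 1, the event
$$\mathcal G'=\mathcal G\cap A_0\cap\{\tau_*-D-2\le\tau_k\le\log n\}$$
holds w.o.p. For $s\ge\tau_*-D-2$, the density of $K_s(x,\cdot)$ has squared norm
$$\prod_ip_{2s}(x_i,x_i)\le\exp\big(\sigma(s)^2+Cne^{-9\pi^2s}\big)\le e^\Lambda .$$

Some multiple $s$ of $n^{-10}$ has $v=s-\tau_k\in[u,u+n^{-10}]$. For this $v$ we have $K_u\le(v/u)^{n/2}K_v\le2K_v$ as kernels. Summing Lemma 2(ii) over the polynomially many possible $s$ gives, for bounded $F\ge0$,
$$E[K_uF(X_k);\mathcal G']\le e^{\Lambda/u^2}\|F\| .$$
So $K_uf_k$ is within negligible $L^1$ distance of a function $q\ge0$ with $\int q\le1$ and $\|q\|\le e^{\Lambda/u^2}$.

Put $H_+(w)=\int w\log_+w$, so that $H\le H_+\le H+1$. The inequality $\log_+q\le b+qe^{-b}$, valid for $b\ge0$, gives $H_+(q)\le\Lambda/u^2$. If $0\le w\le e^B$ and $w'\ge0$, then splitting according to whether $w\le2w'$ gives
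$$H_+(w)\le2H_+(w')+2\|w'\|_1+2B\|w-w'\|_1. \tag{13}$$

Apply Lemma 4 to $f_k$, using Lemma 3, (3), and $\mathcal E(\sqrt{f_k})\le1$. Up to negligible errors,
$$\|\hat h\|\le\Lambda,\qquad\|f_k-\hat h^2\|_1\le\Lambda\sqrt{e_k},\qquad\|\nabla\hat h\|^2\le\Lambda n^2e_k .$$
Gross's inequality for $\hat h\circ\operatorname{fold}$, integrated over the starting point, gives
$$H(\hat h^2)\le H(K_u\hat h^2)+2u\|\nabla\hat h\|^2 .$$
Now use (13) for the pairs $(f_k,\hat h^2)$ and $(K_u\hat h^2,q)$. We obtain
$$H_k\le\Lambda\big(u^{-2}+un^2e_k+n\sqrt{e_k}\big)\le\Lambda_1\big(u^{-2}+un^2e_k\big),$$
where $\Lambda_1$ is a power of $\log n$ that does not depend on $u$.

Choose $u=1/(\Lambda_1\log^2n)$ and put $\Lambda_2=\Lambda_1/u^2$. Then
$$H_{k+1}-\Lambda_2\le\big(1-n^{-2}\log^2n\big)(H_k-\Lambda_2).$$
This holds for at least $n^2/3$ consecutive $k$ ending at $k_0-1$. Since $H_k\le B$ at the outset, $H_{k_0}\le\Lambda_2+1$. ∎

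The entropy is now small enough to turn the one-sided comparison of Lemma 2 into an asymptotic equality.

**Lemma 7:** Let $u=\sqrt\omega$. Suppose that $|\bar\tau_k-\tau_*|\le1/\log n$ and $e_k\le\Lambda/n^2$. Put $s=\bar\tau_k+u$. Then the total variation distance between the law of $X_k$ and $K_s(x,\cdot)$ is $o(1)$.

**Proof:** Let $0\le F\le1$. Put $\Psi_v=K_vF$ for $v>0$ and $\Psi_v=0$ for $v\le0$. We show that consecutive terms in the list
$$EF(X_k),\qquad E\Psi_u(X_k),\qquad E\Psi_{s-\tau_k}(X_k),\qquad\Psi_s(x)$$
differ by $o(1)$, uniformly in $F$. Conditioning on $A_0$ has a negligible effect throughout.

*First difference.* By (3) and (5), it is at most $\Lambda\sqrt u$.

*Second difference.* Stein's theorem and Cauchy's estimate give $\|v\,\partial_v\Psi_v\|_p\le Cp$ for $p\ge2$. Hence $\int\exp(v|\partial_v\Psi_v|/C)\le2$. The entropy inequality $\int fW\le H(f)+\log\int e^W$ and Lemma 6 then give
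$$\int f_k|\partial_v\Psi_v|\le\Lambda/v .$$
By Theorem 1, w.o.p. $s-\tau_k$ lies in the fixed interval $[u-\Lambda\omega,u+\Lambda\omega]$. Integrating over this interval bounds the second difference by $\Lambda\omega/u=o(1)$.

*Third difference.* Let $v_j=s-\tau_{j+1}$. By Lemma 1, $E\Psi_{v_j}(\tilde X_{j+1})$ and $E\Psi_{s-\tau_j}(X_j)$ differ by at most $P(\tau_{j+1}\ge s)$, which is negligible for $j<k$. So it suffices to bound
$$\sum_{j<k}E\big|\Psi_{v_j}(X_{j+1})-\Psi_{v_j}(\tilde X_{j+1})\big|. \tag{14}$$
We may restrict to the events of Lemmas 1 and 3 and Theorem 1.

For $j<k_0$ we have $v_j\ge D-1$. The cosine series for $p_v$ then gives $|\partial_i^2\Psi_{v_j}|\le Ce^{-\pi^2D/2}$. By (1) and Lemma 1, these terms total at most $C(\log n)^{6-\pi^2}=o(1)$.

For $j\ge k_0$ we have $v_j\in[u/2,\log n]$, and the altered coordinates lie within $\varepsilon=\Lambda/n$ of an end. We show that $\partial_i^2\Psi_v$ is usually small in such coordinates. The formula
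$$\partial_i^2\Psi_v(y)=v^{-1}E\big[(\xi_i^2-1)F(\operatorname{fold}(y+\sqrt v\,\xi))\big]$$
and Bessel's inequality give
$$\sum_i|\partial_i^2\Psi_v(y)|^2\le2/v^2. \tag{15}$$
By the heat equation, $|\partial_v\Psi_v|\le\sqrt n/v$. Applying $\partial_i^2K_{v/2}$ to the time derivative at $v/2$ gives $|\partial_v\partial_i^2\Psi_v|\le C\sqrt n/v^2$.

Let $b_i(y)$ be the maximum of $|\partial_i^2\Psi_v(y)|$ over a grid of mesh $n^{-3/4}$ in $[u/2,\log n]$. Then $b_i\le C/u$, and $b_i$ is $Cu^{-3/2}$-Lipschitz in $y_i$. Summing (15) over the grid and using Cauchy–Schwarz gives
$$\sum_ib_i(y)\le\Lambda n^{7/8}/u. \tag{16}$$
Put $G(y)=\sum_ib_i(y)1_{\{d(y_i)\le\varepsilon\}}$. Change the altered coordinates one at a time and apply (1). The quantity inside the $j$th expectation of (14) is at most
$$\frac{\Lambda}{n^2}\Big(\min\{G(X_{j+1}),u^{-1}\}+n^{-1/4}u^{-2}+n^{-1}u^{-3/2}\Big). \tag{17}$$
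Here the second term comes from rounding $v_j$ to the grid. The third comes from the bound on third derivatives, used to evaluate every $\partial_i^2\Psi$ at $X_{j+1}$.

Let $w=u^4$, and let $Y$ have law $K_w(y,\cdot)$ for an arbitrary $y$. Define
$$\Gamma(z)=\sum_ip_w(y_i,z)\,E[b_i(Y)\mid Y_i=z].$$
The coordinates of $Y$ are independent, $p_w\le Cw^{-1/2}$, and $|\partial_zp_w|\le C/w$. So $\Gamma$ is $Cnu^{-5}$-Lipschitz. It is nonnegative, and $\int_0^1\Gamma\le\Lambda n^{7/8}/u$ by (16). These facts imply $\sup\Gamma\le\Lambda n^{15/16}u^{-3}$. Hence
$$EG(Y)\le2\varepsilon\sup\Gamma\le\Lambda n^{-1/16}u^{-3}.$$
It follows that
$$E\min\{G(X_j),u^{-1}\}\le\Lambda n^{-1/16}u^{-3}+u^{-1}\|f_j-K_wf_j\|_1 .$$
Since $k\le\Lambda n^2$, inequality (5), Lemma 6 and Cauchy–Schwarz give
$$n^{-2}\sum_{k_0<j\le k}\|f_j-K_wf_j\|_1\le\Lambda\sqrt w=\Lambda u^2 .$$
The expectations of (17) therefore total at most $\Lambda(n^{-1/16}u^{-3}+u)=o(1)$. ∎

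**Theorem 2:** Fix $\alpha\ge1$. Let the Random Directions Algorithm on $(0,1)^n$ start from a point $x$ satisfying Assumption (a), (b). Define $\bar\tau_k$ by (2) and $\sigma$ by (12). Then, as $n\to\infty$,
$$\sup_{k\ge0}\Big|\operatorname{dist}_x(k)-\Big(2\Phi\big(\tfrac12\sigma(\bar\tau_k)\big)-1\Big)\Big|\longrightarrow0,$$
uniformly over all such $x$.

**Proof:** First take $k_*$ as above. Let $k$ and $s$ be as in Lemma 7. Since $|(\log\sigma)'|\le2\pi^2$, we have $\sigma(s)=\sigma(\tau_*)+o(1)$.

Under $\lambda$, the density of $K_s(x,\cdot)$ is $\prod_i(1+\eta_i)$. Here the $\eta_i$ are independent with mean zero, $\max_i|\eta_i|\le Ce^{-\pi^2s/2}=o(1)$, and
$$\sum_iE\eta_i^2=\sigma(s)^2+O(ne^{-9\pi^2s})=\sigma(\tau_*)^2+o(1).$$
Write $\sigma=\sigma(\tau_*)$. By Taylor expansion and the central limit theorem, the logarithm of the density is asymptotically normal with mean $-\sigma^2/2$ and variance $\sigma^2$. With $Z$ standard normal, the distance of $K_s(x,\cdot)$ from $\lambda$ is therefore
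$$E\big(1-e^{\sigma Z-\sigma^2/2}\big)_++o(1)=2\Phi(\sigma/2)-1+o(1).$$
By Lemma 7, the same is true of $\operatorname{dist}_x(k)$.

On each side of $k_*$ there are at least $n^2/(3\log n)$ values of $k$ with $|\bar\tau_k-\tau_*|\le1/\log n$. By Lemma 6, at least one on each side has $e_k\le\Lambda/n^2$. Since $\operatorname{dist}_x$ is nonincreasing, the formula holds at $k_*$.

This covers all $k$ with $1/C_0\le\sigma(\bar\tau_k)\le C_0$, and in this range consecutive values of $\sigma(\bar\tau_k)$ differ by $o(1)$. Both functions of $k$ in the statement are nonincreasing with values in $[0,1]$. Letting $C_0\to\infty$ covers the remaining $k$. ∎

Since $(\log\sigma)'\le-\pi^2/2$ and $\Theta'\le1$ on $[1,\infty)$, Theorem 2 determines to within $o(n^2)$ the first iteration at which the distance falls below any fixed level in $(0,1)$. That iteration is at least of order $n^2\log n$, and changing the level moves it by $O(n^2)$. So there is cutoff from every start allowed by the Assumption. We now evaluate the formula for three kinds of start.

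**Theorem 3:** Fix $c\in R$ and let $n\to\infty$.

(i) For $x$ outside a set of volume $o(1)$, $\operatorname{dist}_x(k)\to2\Phi(e^{-c/2}/2)-1$ when
$$k=\Big\lfloor\frac{2n^2}{\pi^3}(\log n+c)\Big\rfloor .$$

(ii) For $x$ the center of the cube, the same limit holds when
$$k=\Big\lfloor\frac{n^2}{2\pi^3}\big(\log n+c-(2\pi-1)\log2\big)\Big\rfloor .$$

(iii) For fixed $\delta\in(0,1/2)$ and $\epsilon\in(0,1)$, and any $x\in[\delta,1-\delta]^n$, the first $k$ with $\operatorname{dist}_x(k)\le\epsilon$ is
$$\frac{2n^2}{\pi^3}\log\Big(n^{1/4}+\sum_i\cos^2\pi x_i\Big)+O_{\delta,\epsilon}(n^2).$$

**Proof:** (i) Let $x$ be uniform. With probability $1-o(1)$, no $d(x_i)$ is below $n^{-2}$, and no interval $[j/n,(j+1)/n]$ contains more than $\log^2n$ of the $d(x_i)$. The Assumption then holds with $\alpha=2$.

Also $E\rho(v)=1$ and $\operatorname{Var}\rho(v)=(\vartheta_{2v}(0)-1)/n\le Cv^{-1/2}e^{-v}/n$. Hence $E\int_0^\infty|\rho^2-1|=O(n^{-1/2})$. Thus, with probability $1-o(1)$, we have $\Theta(\tau)=2\tau/\pi+o(1)$ for all $\tau$, and $2\sum_i\cos^2\pi x_i=(1+o(1))n$. Substitution gives $\sigma(\bar\tau_k)^2\to e^{-c}$.

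(ii) The center satisfies the Assumption. Here $\sigma(\tau)^2=2ne^{-4\pi^2\tau}$ and $\rho(v)=\sum_{j\in Z}(-1)^je^{-2\pi^2j^2v}$. For $z>1$,
$$\int_0^\infty v^{z-1}(\rho(v)^2-1)\,dv=\frac{\Gamma(z)}{(2\pi^2)^z}\sum_{(j,l)\ne(0,0)}\frac{(-1)^{j+l}}{(j^2+l^2)^z},$$
where $\Gamma$ is now Euler's function. By Jacobi's two-square theorem, the last sum equals
$$-4\,(1-3^{-z}+5^{-z}-\cdots)(1-2^{-z}+3^{-z}-\cdots).$$
Letting $z\to1$ gives $\int_0^\infty(\rho^2-1)=-(\log2)/(2\pi)$. Now substitute $\tau=(\log2n+c)/(4\pi^2)$ in (2).

(iii) The Assumption holds, and $\int_0^\infty|\rho^2-1|=O_\delta(1)$. So $\Theta(\tau)=2\tau/\pi+O_\delta(1)$. The two sums in (12) are each at most $n$, and their total is at least a constant times $n$. Hence $\sigma(\tau)$ reaches any fixed positive level at $\pi^2\tau=\log(n^{1/4}+\sum_i\cos^2\pi x_i)+O(1)$. ∎

The Assumption cannot simply be dropped. With probability at least $1-k2^{1-n}$, none of the first $k$ directions has all its components of one sign. On that event the corresponding chain in the positive orthant has bounded chords, and its path scales linearly with its starting point. So if $x=(\epsilon,\dots,\epsilon)$ and $\epsilon\to0$, then $X_k$ tends to the vertex on that event. It follows that
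$$\sup_x\operatorname{dist}_x(k)\ge1-k2^{1-n}.$$
Any bound on the number of iterations that is independent of the start, as Smith's is, must therefore be exponential in $n$.

As a numerical illustration, Table 1 evaluates the formulas of Theorem 3 at a distance of 1%, which corresponds to $c\approx7.37$. Our error terms are asymptotic, so the entries are not proved bounds for the dimensions shown. For $n=10$, the bound reported in [13] for an arbitrary start exceeds five million iterations.

| Dimension $n$ | Typical starting point | Center |
|---|---|---|
| 10 | 62 | 10 |
| 100 | 7,700 | 1,300 |
| 1,000 | 920,000 | 170,000 |

Table 1 - Iterations to Reach a Total Variation Distance of 1%, as Given by the Asymptotic Formulas.
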